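# The Value of Unlabeled Data for Learning with Mistakes and Abstentions

Claude

*Autonomous unpublished manuscript*

## Abstract

An online classifier that may make at most $k$ mistakes must sometimes abstain. Zhang and Chaudhuri showed that the optimal number of mistakes plus abstentions is the extended Littlestone's dimension. We ask how far this number can fall if the learner sees the unlabeled sequence in advance.

Suppose the online value is $m$. For $k=0$ nothing is saved. For all $1\le k<m$, we show that the smallest possible transductive value is $\Theta(\log m+\sqrt{k\log(2m/k)})$. Thus unlabeled data can reduce abstentions exponentially, but never from unbounded to bounded. The case $k=m-1$ is the quadratic gap of Chase, Hanneke, Moran and Shafer. For fixed $k$, the exponential saving can be achieved with a single mistake, and a version of it holds with corrupted labels. We also find a sharp threshold. At Littlestone's dimension $d$, a budget of $(2-\varepsilon)\sqrt{d/\log_2 d}$ mistakes always forces $\Omega(d)$ abstentions, while for some classes a budget of $(2+\varepsilon)\sqrt{d/\log_2 d}$ permits polynomially fewer.

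## 1 Introduction

When wrong predictions are expensive, a classifier can be given a small budget of mistakes and allowed to refer other cases to a human. Often the cases are already waiting in a queue, and only their labels are missing. It is natural to ask whether looking at the queue reduces the number of referrals.

We study this question in the model of Sayedi, Zadimoghaddam and Blum [SZB10]. When examples arrive one at a time, Zhang and Chaudhuri [ZC16] showed that the optimal number of mistakes plus abstentions for a class $\mathcal H$ and budget $k$ is the extended Littlestone's dimension $\operatorname{ELdim}(\mathcal H,k)$. Their adversary chooses each example after seeing the earlier predictions. A transductive adversary must announce all examples at the start.

For learners that never abstain, advance knowledge can reduce $d$ mistakes to $\Theta(\sqrt d)$, and no further [CHMS25]. This leaves two questions. First, what happens to abstentions when the budget is small? A class with $\operatorname{ELdim}(\mathcal H,k)=\infty$ can have Littlestone's dimension $k+1$, so known bounds do not even rule out a saving from infinite to finite. Second, what happens when the transductive learner gets a smaller budget than the online one?

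We answer the first question up to absolute constants for every budget (Theorem 5). Over classes with $\operatorname{ELdim}(\mathcal H,k)\ge m$, the smallest transductive value is as follows.

| Budget | Smallest transductive value |
|---|---|
| $k=0$ | $m$ |
| $1\le k\le\log m$ | $\Theta(\log m)$ |
| $\log m\le k<m$ | $\Theta(\sqrt{k\log(2m/k)})$ |

For the second question, we construct classes on which one transductive mistake and $O(k^2\log m)$ abstentions suffice, although the online value with $k$ mistakes is at least $m$ (Theorem 3). For large $k$, we locate the budget at which the number of abstentions collapses, including its leading constant, and find the exponent beyond it (Theorem 6).

## 2 The Setting

In round $t$ the learner receives $x_t\in\mathcal X$, outputs $0$, $1$ or $\bot$ (abstain), and then sees the label. Learners are deterministic. Unless stated otherwise, all labels agree with some hypothesis in a known nonempty class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$.

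**Basic Notations.** Logarithms are in base 2, and $\binom r{\le q}=\sum_{0\le i\le q}\binom ri$. For a set $V$ of hypotheses, $V[(x,y)]=\{h\in V:h(x)=y\}$. In a tree, ancestors are proper, while "below" allows equality unless we say "strictly".

**Nontrivial Rounds.** A round is *nontrivial* if the learner errs or abstains. A learner achieves a *$(k,r)$ bound* if it always makes at most $k$ mistakes and has at most $r$ nontrivial rounds.

**The Transductive Model.** The learner is given the whole sequence $x_1,\dots,x_N$ before the first round [BKM97]. The adversary still chooses labels adaptively. A repeated point has a known label, so we may assume that the points are distinct.

**Non-realizable Case.** Let $\mathcal H^l$ consist of all functions that differ from a member of $\mathcal H$ on at most $l$ points. The *$l$-bias assumption* of [ZC16] is that the labels agree with a member of $\mathcal H^l$.

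## 3 Transductive Extended Littlestone's Dimension

### 3.1 Background: Extended Mistake Trees

A class *shatters* a full binary tree if points can be assigned to the internal nodes, and hypotheses to the leaves, with the following property. At each internal node, the hypotheses below one child label its point $0$, and those below the other child label it $1$.

Define $T_{k,m}$ to be a single leaf if $k=-1$ or $m=0$. Otherwise its root has a *dashed* child carrying $T_{k,m-1}$ and a *solid* child carrying $T_{k-1,m-1}$. The *weight* of a node is the number of moves to solid children on the path to it.

By Pascal's rule, $T_{k,m}$ has $\binom m{\le k+1}$ leaves. For $i\le k$ it has $\binom m{\le i+1}-1$ internal nodes of weight at most $i$. Every leaf of weight at most $k$ has depth $m$.

The first fact below restates the optimality theorem and the recursive property of ELdim in [ZC16].

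**Fact 1** ([ZC16]). *The least $r$ for which an online learner achieves a $(k,r)$ bound is $\operatorname{ELdim}(\mathcal H,k)$. It is at least $m$ if and only if $\mathcal H$ shatters $T_{k,m}$.*

The tree $T_{d-1,d}$ is complete of depth $d$. Hence $\operatorname{ELdim}(\mathcal H,d-1)\ge d$ if and only if Littlestone's dimension satisfies $\operatorname{Ldim}(\mathcal H)\ge d$.

**Fact 2** ([L88]; [BPS09], [ZC16, Lemma 4]). *If a class $\mathcal G$ can be learned online with at most $Q$ mistakes and no abstentions, then $\operatorname{Ldim}(\mathcal G)\le Q$. In that case its members reach at most $\binom r{\le Q}$ leaves of any decision tree of depth at most $r$.*

### 3.2 Ordered Trees

**Definition 1.** The *transductive extended Littlestone's dimension* $\operatorname{TEL}(\mathcal H,j)$ is the least $r$ such that, on every finite sequence, a transductive learner achieves a $(j,r)$ bound. It is $\infty$ if there is no such $r$.

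This quantity is nonincreasing in $j$ and is at most $\operatorname{ELdim}(\mathcal H,j)$. For $j\ge0$ and $0\le k<m$, we measure the largest possible saving by
$$F(j;k,m)=\min\{\operatorname{TEL}(\mathcal H,j):\operatorname{ELdim}(\mathcal H,k)\ge m\}.$$
We write $L=\log\binom m{\le k+1}$. Note that $L\ge k+1$, and that $L=\Theta(k\log(2m/k))$ for $k\ge1$.

**Definition 2.** An *ordered copy* of $T_{j,r}$ in $\mathcal H$ on a sequence $x_1,\dots,x_N$ assigns a time $\tau(u)$ to each internal node $u$ and a hypothesis to each leaf. The hypotheses of any two distinct leaves must first disagree at time $\tau(u)$, where $u$ is their lowest common ancestor.

**Lemma 1.** *$\operatorname{TEL}(\mathcal H,j)\ge r$ if and only if $\mathcal H$ has an ordered copy of $T_{j,r}$ on some sequence.*

In an ordered copy, two hypotheses must also agree on earlier points that belong to other branches. This is the source of all savings. The internal nodes of $T_{0,m}$ form a single path, so listing their points from the root down gives the following.

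**Corollary 1.** *$\operatorname{TEL}(\mathcal H,0)=\operatorname{ELdim}(\mathcal H,0)$ for every class.*

## 4 Lower Bounds

All our lower bounds for positive budgets follow from one inequality.

**Theorem 1.** *Suppose $\mathcal H$ shatters a tree with $n$ leaves and depth at most $m$. Let $j,r\ge0$ be integers and let $w>0$. If*
$$n>e^{m/w}\,2^r\prod_{i=1}^{j}\max\left\{w,\ 2\binom r{\le i}\right\},$$
*then $\operatorname{TEL}(\mathcal H,j)\ge r$.*

Informally, the adversary holds $\log n$ bits. An abstention costs it one bit, and the $i$-th mistake costs it the logarithm of the $i$-th factor.

**Theorem 2** (The Saving Is at Most Exponential). *For every class $\mathcal H$ and every $k\ge0$,*
$$\operatorname{ELdim}(\mathcal H,k)\le 11(k+1)^2\,2^{\operatorname{TEL}(\mathcal H,k)}.$$
*In particular, the least budget that permits boundedly many abstentions is the same in the two models.*

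## 5 Upper Bounds

### 5.1 Case Study: Nested Singletons (Small Budgets)

**Theorem 3** (One Mistake Suffices). *For all $k\ge1$ and $m\ge2$, there is a finite class with $\operatorname{ELdim}(\mathcal H,k)\ge m$ and $\operatorname{TEL}(\mathcal H,1)=O(k^2\log m)$.*

The hypotheses are the paths of an $(m+1)$-ary tree. A path labels the children of each of its nodes by a singleton, and labels all other nodes at random. From the unlabeled sequence, the learner selects one reference path. Wherever the true path leaves it, the sequence supplies enough random labels to confine the truth to a short list.

Larger budgets are handled by a product. Let $\mathcal C^l$ be the class of functions with at most $l$ ones on $m$ new points. The class $\mathcal H\times\mathcal C^l$ labels the old points by a member of $\mathcal H$ and the new points by a member of $\mathcal C^l$.

**Lemma 2.** *If $\operatorname{ELdim}(\mathcal H,k)\ge m$, then $\operatorname{ELdim}(\mathcal H\times\mathcal C^l,k+l)\ge m$. Also, $\operatorname{TEL}(\mathcal H\times\mathcal C^l,j+l)\le\operatorname{TEL}(\mathcal H,j)+l$.*

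**Corollary 2.** *For $1\le j\le k<m$,*
$$(k+1-j)\log m-O_k(1)\le F(j;k,m)\le j+O\big((k+1-j)^2\log m\big).$$

Thus $F(j;k,m)=\Theta(\log m)$ for all fixed $1\le j\le k$. We do not determine the optimal dependence on $k-j$.

### 5.2 Case Study: Layered Sparse Classes (Large Budgets)

A *cut* of a tree is a set of nodes that meets every root-to-leaf path exactly once. A *layering* with positive integer widths $b_1,\dots,b_S$ is a sequence of cuts $U_0,\dots,U_S$ such that:

- $U_0$ is the root and $U_S$ is the set of leaves;
- every node of $U_s$ is below a node of $U_{s-1}$;
- each node of $U_{s-1}$ has at most $2^{b_s}$ nodes of $U_s$ below it.

**Theorem 4.** *Let $T$ be a full binary tree of depth at most $m$ with such a layering. Let $1\le c_1\le\dots\le c_S$ be integers, and put*
$$B=\sum_{s=1}^S b_s,\qquad M_s=2m+5B\,2^{c_s},\qquad Q_s=\sum_{i=s}^S\frac{b_i}{c_i}+S+2S^2\log(B+2).$$
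*There is a finite class $\mathcal H$ that shatters $T$ and satisfies $\operatorname{TEL}(\mathcal H,j)<r$ whenever*
$$\binom r{\le j+1}>6\sum_{s=1}^S M_s\binom r{\le Q_s}.\tag{1}$$

Labels off a hypothesis's own path are random, and become sparser in deeper layers. With one layer, this is the construction of [CHMS25] on an arbitrary tree. We use several layers to obtain the constant in Theorem 6.

**Corollary 3.** *There is an absolute constant $C$ such that $F(r;k,m)<r$ for $r=\lceil C(\sqrt L+\log m)\rceil$.*

## 6 Optimal Tradeoffs

**Theorem 5** (Equal Budgets). *For all $1\le k<m$, with absolute constants,*
$$F(k;k,m)=\Theta\left(\log m+\sqrt{k\log(2m/k)}\right).$$

**Theorem 6** (A Sharp Threshold). *Let $(k,m)$ vary so that $L\to\infty$ and $\log m=O(\sqrt L)$. Fix $\kappa>0$ and let $j=\lfloor\kappa\sqrt{L/\log L}\rfloor$.*

*(a) If $\kappa>2$, then $F(j;k,m)=L^{1/2+2/\kappa^2+o(1)}$.*

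*(b) If $\kappa<2$, then $F(j;k,m)\ge(1-\kappa^2/4-o(1))L$. This bound is asymptotically attained when $k=m-1$.*

When $k=m-1$ we have $L=m$, and the minimum defining $F$ ranges over all classes of Littlestone's dimension at least $m$. For these classes, the theorem gives the leading constant below the threshold and the exponent above it.

## 7 Non-Realizable Case

Theorem 2 applies to $\mathcal H^l$, so the saving is also at most exponential under the $l$-bias assumption. An exponential saving is still possible, at the price of one extra mistake for each corrupted point.

**Theorem 7.** *For all $k\ge1$, $m\ge2$ and $l\ge0$, there is a finite class $\mathcal H$ with $\operatorname{ELdim}(\mathcal H^l,k+l)\ge m$ and*
$$\operatorname{TEL}(\mathcal H^l,l+1)=O\big((l+1)\,k\,(k\log m+l)\big).$$

For fixed $k$ and $l$, the order $\log m$ is optimal by Theorem 2.

## 8 Related Work

Learning with abstentions and no mistakes is the KWIK model [LLWS11]. Mistake budgets were introduced in [SZB10], and the optimal online tradeoff for each class was found in [ZC16]. In these works the examples arrive one at a time.

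Ben-David, Kushilevitz and Mansour [BKM97] introduced transductive online learning and described its mistake bound by the rank of a tree of labelings. Lemma 1 is the counterpart with abstentions. Their lower bound of $\Omega(\sqrt{\log d})$ was improved to $\Omega(\log d)$ in [HMS23]. Chase, Hanneke, Moran and Shafer [CHMS25] then obtained the tight bound $\Theta(\sqrt d)$, which is the case $k+1=m=d$ of Theorem 5.

We build on two ideas from that line of work. The adversaries of [HMS23, CHMS25] follow the majority at unbalanced splits, and [CHMS25] builds the sequence by simulating all plays. Theorem 1 adds a potential suited to unbalanced trees and a schedule based on the number of mistakes. The use of sparse random off-path labels is also due to [CHMS25]. Theorem 4 adds layers and analyzes the class by counting the leaves of an ordered copy.

Unlabeled data has been combined with abstention in other models. Kalai and Kanade [KK21] study batch prediction on a known test set. Goel et al. [GHMS23] and Blanchard et al. [BEGNY26] study stochastic streams with adversarial injections, where abstaining on an injected point is free. Here the whole sequence is adversarial and every abstention counts.

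## Appendix A: Proofs from Section 3

**Proof of Lemma 1.** ($\Leftarrow$) Consider an internal node $u$ of an ordered copy. The hypotheses below one child agree through time $\tau(u)$, as we see by comparing each with a hypothesis below the other child. So times increase along paths, and all hypotheses below $u$ agree before $\tau(u)$.

The adversary starts at the root. While at $u$, it reveals the common labels until time $\tau(u)$. If the learner then abstains, it moves to the dashed child. Otherwise it moves to the child that contradicts the prediction. In both cases it reveals that child's label. After reaching a leaf, it follows the leaf's hypothesis.

Every move is a nontrivial round, and every solid move is a mistake. A learner with at most $j$ mistakes therefore reaches a leaf of depth $r$.

($\Rightarrow$) Fix a sequence. For nonempty $V$ and $i\ge0$, let $\phi(V,i)$ be the largest $r$ for which $V$ has an ordered copy of $T_{i,r}$ on it. Put $\phi(V,-1)=\infty$. Truncating a copy gives copies for all smaller $r$.

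Let $V$ be the set of hypotheses consistent with the labels so far, let $i$ be the remaining budget, and let $\rho=\phi(V,i)$. If $V$ is unanimous on $x_t$, the learner predicts accordingly. Otherwise write $V_y=V[(x_t,y)]$. No $y$ satisfies both $\phi(V_y,i)\ge\rho$ and $\phi(V_{1-y},i-1)\ge\rho$, since joining the two copies at time $t$ would give $T_{i,\rho+1}$.

If $\phi(V_y,i)<\rho$ for both $y$, the learner abstains. Otherwise it predicts a label $y$ with $\phi(V_y,i)\ge\rho$. Then $\phi(V_{1-y},i-1)<\rho$, and in particular $i\ge1$.

The potential is nonnegative, never increases, and drops in every nontrivial round. So the learner achieves a $(j,\phi(\mathcal H,j))$ bound on this sequence. ∎

## Appendix B: Proofs from Section 4

**Proof of Theorem 1.** Assume $r\ge1$, and keep only the $n$ hypotheses at the leaves of the shattered tree.

*A potential.* Let $\theta=1+1/w$. For a set $V$ of these hypotheses, let $n_v(V)$ be the number below node $v$, and define
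$$\psi(V)=\max_v\ n_v(V)\,\theta^{\operatorname{depth}(v)}.$$
This function is subadditive, and $\psi(\mathcal H)\ge n$.

Suppose $\psi(V)>e^{m/w}$. Since $\theta^m\le e^{m/w}$, a maximizing node $v$ is internal. By maximality, each child of $v$ has at most $n_v(V)/\theta$ members of $V$ below it. Hence each has at least $(1-1/\theta)n_v(V)$. The point $x$ at $v$ therefore satisfies
$$\psi(V[(x,y)])\ge(\theta-1)\psi(V)=\psi(V)/w\qquad(y=0,1).\tag{2}$$

*Building the sequence.* Put $w_i=\max\{w,2\binom r{\le i+1}\}$. We maintain *active* internal nodes $u$ of $T_{j,r}$. Each has a set $V_u$ whose members agree on all points chosen so far. Initially the root is active, with set $\mathcal H$.

In each step, select an active node of least weight and append a point $x$ satisfying (2) for its set. Then process every currently active node $u$. Let $i$ be its weight. Let $V^+,V^-$ be the two parts into which $x$ divides $V_u$, with $\psi(V^+)\ge\psi(V^-)$.

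- If $\psi(V^-)\ge\psi(V_u)/w_i$, *split* $u$. Set $\tau(u)$ to the current time. Give $V^+$ to the dashed child and $V^-$ to the solid child. Replace $u$ among the active nodes by its internal children.
- Otherwise *shrink* $V_u$ to $V^+$. By subadditivity, this retains at least a fraction $1-1/w_i$ of its potential.

The selected node always splits, because $w_i\ge w$.

*The required point always exists.* Whenever a node of weight $i$ is active, the step splits a node of weight at most $i$. There are fewer than $\binom r{\le i+1}\le w_i/2$ such steps. So along any path, all the shrinking at weight $i$ together retains at least half of the potential.

Consider an active node $u$ of weight $i\le j$. Shrinking has cost it a factor of at most $2^{i+1}$. Its path has at most $r-1-i$ dashed moves, each costing a factor of at most 2. Its solid moves cost at most $w_0\cdots w_{i-1}$. Thus
$$\psi(V_u)\ge\frac{n}{2^r\,w_0\cdots w_{j-1}}>e^{m/w}.$$

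The process therefore continues until every internal node has split. Every leaf receives a nonempty set. Choosing one hypothesis from each gives an ordered copy, and Lemma 1 applies. ∎

**Proof of Theorem 2.** Let $K=k+1$ and $\rho=\operatorname{TEL}(\mathcal H,k)<\infty$. Suppose $\mathcal H$ shatters $T_{k,m}$ with $m>11K^22^\rho$.

Take $j=k$, $r=\rho+1$ and $w=m/K$ in Theorem 1. Since $w>2^{r+1}$, every maximum in the product equals $w$. Using $K!\le eK(K/e)^K$ and $w>4eK2^\rho$, we get
$$n\ge\binom mK\ge\frac{m^K}{2\,K!}\ge\frac{(ew)^K}{2eK}>e^K\,2^{\rho+1}\,w^{k}.$$
Hence $\operatorname{TEL}(\mathcal H,k)\ge\rho+1$, a contradiction. ∎

## Appendix C: Proofs from Sections 5 and 7

**Proof of Lemma 2.** In $T_{k+l,m}$, assign the $(t+1)$-th new point to each internal node of depth $t$ and weight less than $l$. Its dashed child gets label $0$. The first nodes of weight $l$ carry trees $T_{k,m'}$ with $m'\le m$, and $\mathcal H$ shatters these. This proves the first claim.

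For the second, predict $0$ on the new points and run the learner for $\mathcal H$ on the others. ∎

**Proof of Theorems 3 and 7.** Theorem 3 is the case $l=0$ of Theorem 7. Put
$$K=k+1,\qquad n=(m+1)^K,\qquad D=10(l+\lceil\log n\rceil+1).$$

*The class.* Take the complete $(m+1)$-ary tree of height $K$. The points are its non-root nodes and $m$ dummy points, so there are at most $3n$ points. Each leaf $a$ defines a hypothesis $h_a$:

- On dummy points, $h_a=0$.
- If the parent of $x$ is an ancestor of $a$, then $h_a(x)=1$ exactly when $a$ is below $x$.
- Every other node $x$ is *foreign* to $a$, and $h_a(x)$ is an independent fair bit.

*The online lower bound.* To shatter $T_{k,m}$, keep a current node $v$, initially the root, and query a child $x$ of $v$ that has not been queried. A dashed move answers $0$ and stays at $v$. A solid move answers $1$ and goes to $x$.

After at most $k$ solid moves, $v$ still has $m+1$ children, and at most $m$ queries are ever made. So every resulting labeled sequence agrees with some $h_a$. Lemma 2, applied with the dummy points as the new points, gives $\operatorname{ELdim}(\mathcal H^l,k+l)\ge m$.

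*Short lists.* For a labeled set $X$ of $2D$ points, let $\Lambda(X)$ consist of the leaves that have at least $D$ foreign points in $X$ and disagree with at most $l$ of its labels. Different leaves belong to $\Lambda(X)$ independently. Since $l\le D/10$, each does so with probability at most $\binom D{\le l}2^{-D}\le2^{-D/2}$.

The probability that some labeled $X$ has $|\Lambda(X)|\ge D$ is therefore at most
$$(6n)^{2D}\,n^D\,2^{-D^2/2}<1.$$
Fix the bits so that every list has fewer than $D$ members.

*Reading the sequence.* Let $u_0$ be the root. We define consecutive phases $i=0,\dots,K-1$. Call a point *$i$-near* if it is a dummy point or a child of one of $u_0,\dots,u_i$. Phase $i$ lasts until it contains $2D$ points that are not $i$-near, or until the sequence ends. Let $X_i$ be the set of its points that are not $i$-near. Let $u_{i+1}$ be a child of $u_i$ with the most points of $X_i$ strictly below it.

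Any remaining points form phase $K$. None of these choices depends on the labels.

The learner abstains on $X_0\cup\dots\cup X_{K-1}\cup\{u_1,\dots,u_K\}$. Call all other points *regular*.

*Experts.* One expert always follows $h_{u_K}$. For each $i<K$ with $|X_i|=2D$ and each $1\le s<D$, another expert follows $h_{u_K}$ through phase $i$. It then switches to the $s$-th member of $\Lambda(X_i)$, if there is one. There are at most $KD$ experts.

We claim that some expert errs on at most $l+1$ regular points. Suppose the labels differ from $h_a$ on at most $l$ points. If $a=u_K$, the claim is clear. Otherwise let $u_i$ be the lowest common ancestor of $a$ and $u_K$, and let $v\ne u_{i+1}$ be its child on the path to $a$.

All regular points in phases $0,\dots,i$ are $i$-near. On $i$-near points, $h_a$ and $h_{u_K}$ differ only at $v$ and $u_{i+1}$, and the latter is not regular. This proves the claim if the sequence ends by phase $i$.

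Otherwise $|X_i|=2D$. A point of $X_i$ that is not foreign to $a$ lies strictly below $v$. By the choice of $u_{i+1}$, there are at most $D$ such points. Hence $a\in\Lambda(X_i)$, and the expert that switches to $a$ proves the claim.

*Prediction.* On regular points, discard an expert once it has made $l+2$ errors. Predict if the remaining experts agree, and abstain otherwise. Every mistake is an error of the good expert, so there are at most $l+1$ mistakes.

Every nontrivial regular round is an error of some remaining expert. The total number of nontrivial rounds is thus at most $2KD+K+(l+2)KD$. ∎

**Proof of Corollary 2.** For the upper bound, use Theorem 3 with $k+1-j$ in place of $k$, and then Lemma 2 with $l=j-1$.

For the lower bound, let $K=k+1$, and use Theorem 1 with $w=m$ and $r=\lfloor(K-j)\log m-K\log K\rfloor-2$. When $m$ is large in terms of $k$, every maximum equals $m$, and $e\,2^rm^j<(m/K)^K\le n$. ∎

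**Proof of Theorem 4.** The points are the internal nodes of $T$. For a leaf $a$, let $a^s$ be the node of $U_s$ on its path. A point belongs to *layer $s$* if it is below a node of $U_{s-1}$ but not below a node of $U_s$.

For $x$ in layer $s$ and $v\in U_s$, let $g(v,x)$ be an independent bit that equals $1$ with probability $2^{-c_s}$. Put $g_a(x)=g(a^s,x)$. If $x$ is an ancestor of $a$, let $h_a(x)$ be the direction from $x$ towards $a$ ($0$ for left, $1$ for right). Otherwise let $h_a(x)=g_a(x)$.

The class $\mathcal H=\{h_a\}$ shatters $T$. On layer $s$, the hypothesis $h_a$ depends only on $a^s$, so we may speak of the labels of a node of $U_s$ on that layer. There are at most $2^B$ leaves and fewer than $2^B$ points, and $S\le B$.

*Step 1: two properties of the bits.* Given a set $X$ of points in layer $s$, call a node of $U_s$ *$X$-crowded* if another node of $U_s$ has the same labels on $X$. Let $Z=(B+2)^2$. We show that both of the following hold with positive probability.

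**(P1)** For every $s$ and every set $X$ of $M_s$ points in layer $s$, fewer than $3M_s$ nodes are $X$-crowded.

**(P2)** Let $0\le\sigma<s\le S$. Suppose $Z$ leaves share their node in $U_\sigma$ and have distinct nodes in $U_{\sigma+1}$. Suppose their functions $g_a$ all equal $1$ on sets $Y_i$ of layer-$i$ points, for $\sigma<i\le s$. Then $\sum_{\sigma<i\le s}c_i|Y_i|\le\sum_{\sigma<i\le s}b_i$.

For (P1), take two distinct nodes of $U_s$. At least $5B2^{c_s}$ points of $X$ are ancestors of neither. Each such point separates them independently with probability at least $2^{-c_s}$. So they agree on $X$ with probability at most $2^{-5B}$.

If $3M_s$ nodes are crowded, there are $M_s$ disjoint agreeing pairs, and disjoint pairs are independent. Hence (P1) fails with probability at most
$$\sum_s\big(2^B\,2^{2B}\,2^{-5B}\big)^{M_s}\le1/4.$$

For (P2), put $\beta=\sum_{\sigma<i\le s}b_i$. Any violation contains one that uses at most $B+1$ points. There are at most $2^{2B}$ choices of $(\sigma,s)$, at most $2^B$ choices of the shared node, and at most $2^{B(B+1)}$ choices of the points.

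The event depends on the leaves only through their nodes in $U_s$, for which there are at most $2^{\beta Z}$ choices. All bits involved are distinct, so each choice is a violation with probability at most $2^{-(\beta+1)Z}$. Hence (P2) fails with probability at most $2^{B^2+4B-Z}=1/16$.

Fix bits satisfying both properties.

*Step 2: for $1\le t\le S$ and $v\in U_{t-1}$, the class $\mathcal G_v=\{g_a:a^{t-1}=v\}$ can be learned online with at most $Q_t$ mistakes.*

Keep the set $A$ of consistent leaves below $v$, and write $A^s=\{a^s:a\in A\}$. On a point $x$ of layer $s$, predict the majority value of $g(u,x)$ over $u\in A^s$ if $|A^s|\le Z^S$. Otherwise predict $0$ by default.

A majority mistake at least halves $|A^s|$. So there are at most $S\log Z^S=2S^2\log(B+2)$ majority mistakes.

Default mistakes occur only in layers $s\ge t$. Let $Y_s$ be the set of points with default mistakes in layer $s$, omitting the last one. Put
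$$\Delta_s=\sum_{i=t}^s(c_i|Y_i|-b_i),\qquad\Delta_{t-1}=0.$$
We show by induction that $\Delta_s\le0$. This is clear if there is no default mistake in layers up to $s$.

Otherwise, consider the moment just before the last such mistake, which occurs in some layer $s'\le s$. Then $|A^s|\ge|A^{s'}|>Z^S$, while $|A^{t-1}|=1$. So for some $t-1\le\sigma<s$, a node of $A^\sigma$ has at least $Z$ nodes of $A^{\sigma+1}$ below it. Choose a consistent leaf below each of $Z$ such nodes. All points in $Y_{\sigma+1},\dots,Y_s$ have already received label $1$. By (P2), $\Delta_s\le\Delta_\sigma\le0$.

Summation by parts now gives
$$\sum_{i=t}^S\left(|Y_i|-\frac{b_i}{c_i}\right)=\frac{\Delta_S}{c_S}+\sum_{i=t}^{S-1}\Delta_i\left(\frac1{c_i}-\frac1{c_{i+1}}\right)\le0.$$
Adding the at most $S$ omitted mistakes and the majority mistakes gives $Q_t$.

*Step 3: counting the leaves of an ordered copy.* Take an ordered copy of $T_{j,r}$ on a sequence of distinct points. Represent each of its hypotheses by a leaf of $T$. Let $X_s$ consist of the first $M_s$ layer-$s$ points in the sequence, or all of them if there are fewer. Call $v\in U_s$ *crowded* if $|X_s|=M_s$ and $v$ is $X_s$-crowded.

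The *level* of $a$ is the largest $s$ such that $a^s$ is crowded or $X_s$ contains an ancestor of $a$. It is $0$ if there is no such $s$. All leaves of level $0$ form one *type*. At level $s\ge1$, the type records $s$ together with:

- the node $a^s$, if it is crowded;
- otherwise, the deepest ancestor $x$ of $a$ in $X_s$, and the label $h_a(x)$.

By (P1), there are at most $5M_s$ types of level $s$. Each of them determines $a^{s-1}$.

We claim that if two hypotheses $h_a,h_{a'}$ of the copy have the same type, then their first point of disagreement $x$ is an ancestor of neither $a$ nor $a'$.

Let $s$ be their level and $i$ the layer of $x$. Their nodes in $U_i$ differ, so $i\ge s$. These nodes are not crowded. For $i>s$ this follows from the definition of level. For $i=s$ it holds because a crowded node would be recorded in their common type.

If $x\notin X_i$, then $|X_i|=M_i$ and all of $X_i$ precedes $x$. The two nodes would agree on $X_i$ and be crowded. Hence $x\in X_i$. If $i>s$, this set contains no ancestor of either leaf. If $i=s$, the two leaves have the same ancestors in $X_s$ and label them identically, so $x$ is not among them. This proves the claim.

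Fix a type. Keep the subtree of $T_{j,r}$ spanned by its hypotheses, and suppress nodes with one child. The result is a decision tree of depth at most $r$. By the claim, $h_a=g_a$ on every query along the path of $h_a$. So the functions $g_a$ reach distinct leaves.

By Step 2 and Fact 2, a type of level $s\ge1$ has at most $\binom r{\le Q_s}$ members. The type of level $0$ has at most $\binom r{\le Q_1}$. The copy has $\binom r{\le j+1}$ leaves, so summing over types contradicts (1). Lemma 1 completes the proof. ∎

**Proof of Corollary 3.** Apply Theorem 4 to $T_{k,m}$ with $S=1$, $b_1=\lceil L\rceil$ and $c_1=\lceil\sqrt L\rceil$. Then $Q_1=O(\sqrt L)$ and $\log M_1=O(\sqrt L+\log m)$. For large $C$ we have $Q_1\le r/10$ and $6M_1<2^{r/2}$. Thus $6M_1\binom r{\le Q_1}<2^r$, which is (1) with $j=r$. ∎

## Appendix D: Proofs from Section 6

**Proof of Theorem 5.** For the upper bound, take $r$ from Corollary 3. If $k\ge r$, then $F(k;k,m)<r$. If $k<r$, Corollary 2 gives $F(k;k,m)\le k+O(\log m)=O(r)$.

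For the lower bound, suppose $\operatorname{ELdim}(\mathcal H,k)\ge m$ and $\rho=\operatorname{TEL}(\mathcal H,k)<\infty$. Then $\rho\ge1$. Since $k+1\le L$, Theorem 2 gives
$$\log m\le\rho+2\log L+4.\tag{3}$$
A learner with at most $\rho$ nontrivial rounds makes at most $\rho$ mistakes, so $\operatorname{TEL}(\mathcal H,\rho)\le\rho$. The hypothesis of Theorem 1 must therefore fail for $j=\rho$, $r=\rho+1$ and $w=m$. With (3), this gives
$$L\le\log e+\rho+1+\rho\max\{\log m,\rho+2\}=O(\rho^2+\rho\log L).$$
Hence $\rho=\Omega(\sqrt L)$, and (3) then gives $\log m=O(\rho)$. ∎

**Proof of Theorem 6.**

*Lower bounds.* Suppose $r=L^{\alpha+o(1)}$ with $1/2<\alpha\le1$. For $1\le i\le j$,
$$\log\binom r{\le i}\le i\log\frac{er}i\le i\log\frac rj+j\log e.$$
Both $j^2$ and $j\log m$ are $o(L)$. With $w=m$, the logarithm of the right side in Theorem 1 is therefore at most
$$r+\frac{j^2}2\log\frac rj+o(L)=r+\left(\frac{\kappa^2(2\alpha-1)}4+o(1)\right)L.$$
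For (a), this is less than $L$ when $r=\lfloor L^\alpha\rfloor$ and $\alpha<1/2+2/\kappa^2$. For (b), it is less than $L$ when $r=\lfloor(1-\kappa^2/4-\varepsilon)L\rfloor$, for any small fixed $\varepsilon>0$.

*Upper bound in (a).* Fix $1/2+2/\kappa^2<\alpha<1$. Put $r=\lceil L^\alpha\rceil$ and $\lambda=\lceil\log(r/j)\rceil$. For some fixed $\delta>0$ and all large $L$, we have $j^2\lambda/2\ge(1+\delta)L$. Fix $S$ with $(1+\delta)S(S+1)>(S+2)^2$, and set
$$q=\left\lfloor\frac j{S+2}\right\rfloor,\qquad c_s=sq\lambda,\qquad B_s=q(c_1+\dots+c_s).$$
For large $L$, we have $B_S=q^2\lambda S(S+1)/2\ge L$.

On each root-to-leaf path of $T_{k,m}$, let $U_s$ take the first node with at most $\max\{1,2^{L-B_s}\}$ leaves below it. Then $U_0$ is the root and $U_S$ is the set of leaves.

To bound the width of layer $s$, call a node *heavy* if it has more leaves than this threshold. Below a node $v\in U_{s-1}$, at most $2^{qc_s}$ heavy nodes have no heavy child, since their leaf sets are disjoint. So at most $m2^{qc_s}$ nodes below $v$ are heavy. Either $v\in U_s$, or every node of $U_s$ below $v$ is a child of one of these. We may therefore take $b_s=qc_s+\lceil\log 2m\rceil$.

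Since $q\lambda=\Theta(\sqrt{L\log L})$ and $\log m=O(\sqrt L)$, the parameters of Theorem 4 satisfy
$$B=O(L),\qquad Q_s=(S-s+1)q+O(\log L),\qquad\log M_s\le sq\lambda+O(\sqrt L).$$
Also $\log(er/Q_s)=\lambda+O(1)$. So the logarithm of the right side of (1) is at most $(S+1)q\lambda+O(\sqrt L)$.

The logarithm of the left side is at least $j\log(r/j)\ge(S+2)q\lambda-j$. As $q\lambda$ dominates both $j$ and $\sqrt L$, inequality (1) holds for large $L$. Thus $F(j;k,m)<r$.

*Upper bound in (b) for $k=m-1$.* Here $L=m$. Fix $0<\gamma<\kappa^2/4$ and put $d=\lceil\gamma m\rceil$. Then
$$j=(\kappa/\sqrt\gamma+o(1))\sqrt{d/\log d},\qquad\kappa/\sqrt\gamma>2.$$
By (a), some class $\mathcal H$ has $\operatorname{Ldim}(\mathcal H)\ge d$ and $\operatorname{TEL}(\mathcal H,j)=o(m)$.

Extend its hypotheses in all possible ways to $m-d$ new points. The resulting class has Littlestone's dimension at least $m$. Abstaining on the new points gives at most $(1-\gamma+o(1))m$ nontrivial rounds. Letting $\gamma$ tend to $\kappa^2/4$ completes the proof. ∎
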